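# RANDOM-SET ENRICHMENT TESTS FOR OVERLAPPING CATEGORIES: FAILURE AND EXACT REPAIR OF FALSE DISCOVERY RATE CONTROL

Claude

*Autonomous unpublished manuscript*

A gene-set analysis usually ends by passing thousands of enrichment $p$-values, computed from overlapping categories, to the Benjamini–Hochberg procedure. We study this step for one-sided tests in two random-set models. In the first, gene scores are permuted over a fixed annotation table. In the second, scores are fixed and genes are annotated independently of one another, with arbitrary dependence among the annotations of each gene. We show that at any nominal level, with exact $p$-values and no enrichment anywhere, the false discovery rate can be arbitrarily close to one. This happens for averaged scores in both models, and for Fisher's exact test in the second. We then give a randomized recalibration under which the procedure controls the false discovery rate at its nominal level in both models, for any numbers of genes and categories and any pattern of overlap. It covers both selection and averaging. For a large category holding a fraction $\rho$ of the genes, under local alternatives and a convergent score distribution, the new statistic is asymptotically $\sqrt{1-\rho}$ times the usual $Z$ score plus independent noise. No uniform, positively regression dependent $p$-values can track $Z$ more closely in every system of categories. A variant treats selected gene lists when categories are fixed and genes are independent but not identically distributed.

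*Key words and phrases.* Benjamini–Hochberg procedure, Fisher's exact test, gene ontology, Poissonization, positive regression dependence, Simes inequality.

**1. Introduction.** Functional categories are rarely tested one at a time. An analysis against the Gene Ontology (GO) scores thousands of them, and their statistics are dependent because they share genes. Newton et al. (2007) put two common scoring schemes on one footing. *Selection* counts the members of a category on a list of altered genes, as in Fisher's exact test. *Averaging* takes the mean of a quantitative gene score. Both are calibrated by holding the scores fixed and treating the category as a random set.

That paper also derived the correlation between category statistics and used a Gaussian approximation for a $maxT$ adjustment. It left open the control of the false discovery rate (FDR), and it cautioned that size and dependence stand in the way of borrowing a standard method. In practice one is borrowed anyway. The procedure of Benjamini and Hochberg (1995), abbreviated BH, is applied to the enrichment $p$-values, on the grounds that overlap makes them positively dependent.

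Existing theory does not settle whether this is safe. BH is valid under positive regression dependence (PRDS). Under arbitrary dependence it is valid if its level is divided by $H_K=\sum_{r\le K}1/r$, where $K$ is the number of tests [Benjamini and Yekutieli (2001)]. For the 2761 categories of Newton et al. (2007), the divisor is 8.5. Conditional calibration [Fithian and Lei (2022)] avoids it, but requires a joint law that can be resampled under each null hypothesis. PRDS is known for separate test units compared with one reference sample [Bates et al. (2023)], but categories are not separate, and each is part of the background for the others.

For Gaussian statistics, BH can exceed its nominal level [Dobriban (2026), Lei (2026)], although the damage is limited. When all hypotheses are null, one-sided Gaussian tests at level $\alpha$ yield a discovery with probability at most $2e\alpha$, whatever the correlations [Wei (2026)].

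We find that exact random-set $p$-values obey no such limit. With the models defined in Section 2, we show that their FDR can approach one (Section 3). Our main result is a repair (Section 4). We discard a random number of genes and express the average as a weighted combination of two-group comparisons. The resulting $p$-values give finite-sample FDR control under any overlap, with no factor $H_K$ and no normal approximation. We determine the asymptotic cost of the repair and show that positive dependence cannot be had more cheaply (Section 5). Section 6 treats selection when the categories are fixed and the gene-level results are random. Longer proofs are in the Appendix.

**2. Random sets with many categories.** There are $G$ genes with scores $s_1,\ldots,s_G$, and $K$ categories $C_1,\ldots,C_K$ of sizes $m_1,\ldots,m_K$. Put $A_{gk}=1[g\in C_k]$, and call $(A_{g1},\ldots,A_{gK})$ the *row* of gene $g$.

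The *ordinary* $p$-value of $C_k$ is the probability that a uniformly drawn set of $m_k$ genes has a score total at least that of $C_k$. For binary scores this is the one-sided Fisher $p$-value. If the scores are standardized so that $\sum s_g=0$ and $\sum s_g^2=G$, the statistic of Newton et al. (2007) is

$$Z_k=\frac{\sum_g A_{gk}s_g}{\{m_k(G-m_k)/(G-1)\}^{1/2}}.$$

We consider two joint models. Both condition on the scores.

*Model P (permutation).* The rows of a fixed table are assigned to the genes by a uniformly random permutation.

*Model R (random annotation).* The rows are independent. Each has an arbitrary, unknown distribution on $\{0,1\}^K$, which may depend on the gene and on all the scores.

Model P is the complete null hypothesis of Newton et al. (2007). Under it, two categories sharing $m_{jk}$ genes have

$$\operatorname{corr}(Z_j,Z_k)=\frac{Gm_{jk}-m_jm_k}{\sqrt{m_jm_k(G-m_j)(G-m_k)}}.\tag{1}$$

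Model R allows some categories to be enriched. Categories may be nested, disjoint or related in any other way, and the scores may have arisen with any dependence. The model includes gene sampling in the sense of Goeman and Bühlmann (2007), where the (score, row) pairs are independent draws from one population.

Write $q_{gk}=P(g\in C_k)$. Call $C_k$ *neutral* if $q_{gk}$ does not depend on $g$. Given its size, a neutral category is a simple random sample of genes, so its ordinary $p$-value is exact. In Model P every category is neutral. More generally, call $C_k$ *null* if $q_{gk}$ is a nonincreasing function of $s_g$. Let $K_0$ be the number of null categories.

BH at level $\alpha$ rejects the $R$ smallest $p$-values, where $R$ is the largest $r$ with $p_{(r)}\le\alpha r/K$, or zero if there is none. The FDR is the expected fraction of rejections that are null, with $0/0=0$. A vector $p$ is *PRDS on $j$* if $P(p\in\mathcal D\mid p_j=u)$ is nondecreasing in $u$ for every increasing set $\mathcal D$.

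**3. Failure of the ordinary calibration.** The negative term in (1) looks negligible for small categories. It records the fact that one more listed gene inside a category means one fewer outside. A small example shows that this constraint matters.

Take a list of two genes. There are $K_1$ enriched and $K-K_1$ neutral categories, with $K_1/K=2\rho/\alpha$. Unlisted genes join each category independently with probability $\rho$. With probability $\varphi<\sqrt\alpha$, a listed gene joins each neutral category independently with probability $\rho/\varphi$, and joins no other. Otherwise it joins exactly the enriched categories.

Let $G\to\infty$, then $K\to\infty$, then $\rho\to0$. A category with one listed gene has $p$-value just under $2\rho$, and a category with two has $p$-value $\rho^2$. If both listed genes take the first option, a fraction of about $\rho^2/\varphi^2>\rho^2/\alpha$ of the categories contain both. Then BH rejects, and all its rejections are false. If just one does, BH rejects every category that meets the list. Hence

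$$\mathrm{FDR}\to\varphi^2+2\varphi(1-\varphi)\frac{\alpha}{\alpha+2\varphi}.$$

For $\alpha=0.05$ and $\varphi=0.22$ this is $0.083$. Here the rows are identically distributed on the list and off it, which is the textbook setting for Fisher's test. The worst cases are much more severe.

THEOREM 1. *Fix $\alpha,\varepsilon\in(0,1)$, and apply BH at level $\alpha$ to the ordinary $p$-values.*

(a) *There is an instance of Model P with $\mathrm{FDR}\ge1-\varepsilon$ in which the scores take three values and all categories have the same size $m\le\varepsilon G$.*

(b) *There is an instance of Model R with $\mathrm{FDR}\ge1-\varepsilon$ in which the scores are binary, all categories are neutral, and all $q_{gk}\le\varepsilon$.*

(c) *For each $K$, the supremum of the FDR over instances of Model R with arbitrary scores and $K$ categories, all neutral, is at least $1-\prod_{r=1}^K(1-\alpha/r)$.*

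By (a) and (b), no fixed reduction of the level protects averaging in Model P or selection in Model R. The Gaussian approximation based on (1) cannot reveal this, since it would bound the FDR in (a) by $2e\alpha$. The bound in (c) is asymptotic to $\alpha H_K$ as $\alpha\to0$. For general scores in Model R, therefore, no divisor smaller than $H_K$ works at all levels. These are worst-case constructions, and they do not estimate the FDR of a typical GO analysis.

**4. Thinned random-set scoring.** Two obstacles must be removed. The first is the fixed total just described. If the number of listed genes were Poisson, the counts inside and outside a category would be independent. We can arrange a truncated version of this by discarding genes at random.

The second obstacle is specific to averaging. The total of one category can rise by trading a high score for a higher one, and another category that contained the departing gene then loses evidence. We avoid this by making comparisons only within strata that have a designated upper and lower part. Gaining an upper gene and losing a lower one harms no category, however the two genes are annotated.

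A *design* consists of $L$ disjoint strata of genes, weights $w_\ell>0$ with $\sum w_\ell^2=1$, and a number $\gamma\in(0,1]$. Stratum $\ell$ is split into nonempty *upper* and *lower piles*, of sizes $n_\ell^+$ and $n_\ell^-$. No score in its upper pile may be below a score in its lower pile. Put $\theta_\ell=n_\ell^+/(n_\ell^++n_\ell^-)$. The design may depend on the scores in any way, but not on the rows.

For selection there is a single stratum, whose upper pile is the gene list. For a symmetric quantitative score, one may pair the highest genes with the lowest, the next highest with the next lowest, and so on, with larger weights for the outer strata.

Scoring has three steps.

1. *Thin.* Independently for each pile, of size $n$ say, draw $N$ from the Poisson$(\gamma n)$ distribution conditioned on $N\le n$. Retain a simple random sample of $N$ genes from the pile. This is done once, for all categories.

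2. *Compare.* In stratum $\ell$, let $x$ and $y$ count the retained members of $C_k$ in the upper and lower piles. Let $u$ and $v$ count all genes discarded from these two piles. Let $X$ be Binomial$(x+y,\theta_\ell)$ conditioned on $x-v\le X\le x+u$, and put
$$p_{k\ell}=P(X>x)+V_{k\ell}P(X=x),\tag{2}$$
where the $V_{k\ell}$ are independent and uniform on $(0,1)$.

3. *Combine.* With $\Phi$ the standard normal distribution function, put
$$Z_k^*=\sum_{\ell=1}^L w_\ell\,\Phi^{-1}(1-p_{k\ell}),\qquad p_k^*=1-\Phi(Z_k^*).\tag{3}$$

The ingredients are classical: Poisson sample sizes [Kac (1949)], the conditional comparison of two Poisson counts [Przyborowski and Wilenski (1940)], and Stouffer's combination. Randomizing to obtain exact normal statistics goes back at least to Bell and Doksum (1965). What is new is the dependence across categories that these steps produce together.

THEOREM 2. *Assume Model P or Model R. For every $G$, every $K$ and every design, BH at level $\alpha$ applied to $p_1^*,\ldots,p_K^*$ satisfies*
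$$\mathrm{FDR}\le\alpha K_0/K.$$
*If $C_j$ is neutral, then $p_j^*$ is exactly uniform and $(p_1^*,\ldots,p_K^*)$ is PRDS on $j$.*

The probabilities include the auxiliary randomization. The method estimates nothing about the overlap, and each category requires only $L$ truncated binomial calculations.

**5. What does exactness cost? A theoretical comparison.** Theorem 2 would be of little use if $Z^*$ lost the signal carried by $Z$. We compare the two as $G\to\infty$. Suppose that the empirical distribution of the standardized scores converges weakly to a law $F$ with variance one.

Fix $b<\infty$, $\rho_1<1$ and a sequence $m_G\to\infty$. Call a category *local with rate $\rho$* if $m_G/G\le\rho\le\rho_1$ and one of the following holds:

- the model is P, and the category has size $\rho G$;
- the model is R, and its membership probabilities satisfy $|q_g-\rho|\le b\sqrt{\rho/G}$ for all $g$.

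The second case includes enrichment on the scale that shifts $Z$ by a constant.

THEOREM 3. *Under these conditions there are designs, with $\gamma=1-G^{-1/3}$ and not depending on the categories, such that*
$$Z^*-\sqrt{1-\rho}\,Z-\sqrt\rho\,W\longrightarrow0\tag{4}$$
*in probability, uniformly over local categories. The variable $W$ depends only on the thinning, is common to all categories, and converges in law to $N(0,1)$. For binary scores, the single-stratum design has this property.*

Thus the asymptotic efficiency relative to $Z$ is $1-\rho$, for averaging and selection alike, and $Z^*$ and $Z$ agree in the limit when $\rho\to0$. In the study of Newton et al. (2007), where $G=27{,}152$, the factor $1-\rho$ is $0.998$ for the antigen presentation category ($m=48$) and $0.945$ for immune response ($m=1494$). These are limiting efficiencies. In finite samples, discarding genes and randomizing in (2) cost something more, so $L$ should be small relative to the category sizes.

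Equation (4) also explains the repair. In Model P, adding the common noise $W$ changes the correlation (1) to $m_{jk}/\sqrt{m_jm_k}$, which cancels the negative term exactly. No smaller change works for every system of categories.

PROPOSITION 1. *In Model P with nonconstant scores, let $K\ge2$ categories of equal size partition the genes, so that $\rho=1/K$. Consider any $p$-values, possibly randomized, that are uniform and PRDS on every index, and put $\tilde Z_k=\Phi^{-1}(1-p_k)$. Then the average of $\operatorname{corr}(\tilde Z_k,Z_k)$ over $k$ is at most $\sqrt{1-\rho}$.*

PROOF. PRDS implies that the $\tilde Z_k$ have nonnegative covariances. Their mean $\bar Z$ therefore has variance at least $1/K$, and $\sum_kE(\tilde Z_k-\bar Z)^2\le K-1$. Also $\sum_kZ_k=0$ and $EZ_k^2=1$. By the Cauchy–Schwarz inequality,
$$\sum_kE\tilde Z_kZ_k=\sum_kE(\tilde Z_k-\bar Z)Z_k\le\sqrt{(K-1)K}.\qquad\square$$

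**6. Fixed categories and independent genes.** The power calculations of Newton et al. (2007) take a complementary view, in which categories are fixed and gene-level results are independent. For selection, a finite-sample guarantee is available there too.

Let gene $g$ be selected independently with an arbitrary, unknown probability $\mu_g$. In this section, call $C_k$ null if the mean of $\mu_g$ over $C_k$ is at most the overall mean $\bar\mu$. In the location model of that paper, with a fixed selection threshold, this is the hypothesis $\pi_C\le\pi$. A null category may contain many altered genes.

Fix $\eta,\delta\in(0,1)$ and put $\lambda=\log(1/\delta)$. Set each selected gene aside independently with probability $\eta$. Let $S$ be the number set aside, and let $T_k$ count the remaining selected genes in $C_k$. Define

$$\hat\theta=\min\left\{1,\ \frac{1-\eta}{\eta G}\Big(\sqrt{S+\lambda/2}+\sqrt{\lambda/2}\Big)^2\right\}.$$

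Put $p_k^\circ=P\{\mathrm{Binomial}(m_k,\hat\theta)\ge T_k\}$ if $T_k\ge m_k\hat\theta+1$, and $p_k^\circ=1$ otherwise.

THEOREM 4. *For independently selected genes and any fixed categories, BH at level $\alpha$ applied to $p_1^\circ,\ldots,p_K^\circ$ has $\mathrm{FDR}\le\alpha K_0/K+\delta$.*

Paying $\delta$ for a confidence bound on a nuisance parameter follows Berger and Boos (1994). The genes are set aside so that evidence for one category cannot raise the estimated background for another.

**7. Discussion.** Exact marginal calibration and shared genes do not justify BH. Within the random-set framework, however, neither a harmonic penalty nor a model for the overlap is needed. Thinning and stratification give the required positive dependence in finite samples. The analyst remains free to choose between averaging and selection on grounds of power, and may do so after inspecting the distribution of the scores.

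The method is randomized, so its seed should be fixed in advance. A nonrandomized version follows from the device of Ren and Barber (2024). Our proof shows that $K\,1[j\text{ rejected}]/(\alpha R)$ has mean at most one for each null $j$. Its conditional mean given the data is therefore an e-value, and the procedure of Wang and Ramdas (2022) applies. We have not analyzed the power of this version.

Model R requires independent rows. Probe sets for one gene, or gene families annotated as a block, should be collapsed first. As with any random-set test, a rejection says that membership is associated with the observed scores. It does not say that the association would recur in new subjects.

One question about the ordinary calibration remains. Theorem 1(b) uses rows with different distributions. We do not know whether Fisher's test in Model P satisfies $\mathrm{FDR}\le C\alpha$ for a universal constant $C$.

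## APPENDIX A: THE COUNTEREXAMPLES (THEOREM 1)

All categories below are neutral, so the FDR is the probability of any rejection. BH makes a rejection whenever, for some $t>0$, a fraction at least $t/\alpha$ of the $p$-values are at most $t$.

**Part (a).** Let $D\ge4$ be even. Divide $G=2DB$ rows into $B$ blocks of size $2D$, and take as categories all $D$-subsets of each block. For a constant $x>0$ and $y=5x^2/4$, assign scores as follows:

- $\lfloor xGB^{-1/D}\rfloor$ genes have score $1$;
- $\lfloor yGB^{-2/D}\rfloor$ genes have score $2-1/D$;
- the rest have score $0$.

We let $B\to\infty$ with $D$ and $x$ fixed.

Write $(r)_c=r(r-1)\cdots(r-c+1)$. For $i+j\le r$, a fixed set of $r$ rows receives exactly $i$ scores of the first kind and $j$ of the second with probability

$$\{1+o(1)\}\,\frac{(r)_{i+j}\,x^iy^j}{i!\,j!}\,B^{-(i+2j)/D}.\tag{5}$$

Say that the set has *pattern $j$* if $i=D-2j$, where $0\le j\le D/2$. It then has $D-j$ nonzero scores, with total $D-j/D$. Define

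$$a_j=\frac{(2D)_{D-j}\,x^{D-2j}y^j}{(D-2j)!\,j!},\qquad f_j=\frac{(D)_{D-j}}{(2D)_{D-j}}.$$

By (5), a block has pattern $j$ with probability asymptotic to $a_j/B$. For a set of size $D$ the probability is asymptotic to $a_jf_j/B$. Every $a_j$ is proportional to $x^D$, so we may choose $x$ to make $\max_ja_j=\alpha/2$.

A set with total at least $D-j/D$ either has a pattern $j'\le j$, or has counts $(i',j')$ with $i'+2j'\ge D+1$. The second possibility has probability $o(1/B)$. Since $f_{j-1}/f_j=j/(D+j)\le1/3$, the $p$-value of a category with pattern $j$ is at most

$$\{1+o(1)\}\,\frac{\alpha}{2}\cdot\frac32\cdot\frac{f_j}{B}<\frac{\alpha f_j}{B}$$

for large $B$. If a block has pattern $j$, a fraction $f_j$ of its categories contain all its nonzero scores. These are a fraction $f_j/B$ of all categories, so BH rejects.

Let $Y$ count the blocks that have some pattern, and put $\Lambda=\sum_ja_j$. Then $EY\to\Lambda$. The calculation (5) for two disjoint blocks gives $EY(Y-1)\to\Lambda^2$. Hence

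$$P(Y>0)\ge\frac{(EY)^2}{EY^2}\to\frac{\Lambda}{1+\Lambda}.$$

It remains to show that $\Lambda\to\infty$ as $D\to\infty$. The ratio

$$\frac{a_{j+1}}{a_j}=\frac54\cdot\frac{(D-2j)(D-2j-1)}{(j+1)(D+j+1)}$$

decreases in $j$. When $j/D\to z\in(0,1/2)$, it tends to $5(1-2z)^2/\{4z(1+z)\}$, which is strictly decreasing and equals one at $z=1/4$. A maximizing index $j^*$ therefore has $j^*/D\to1/4$, and $a_{j^*+r}\to\alpha/2$ for every fixed $r$. So $\Lambda\to\infty$. Choose $D$ large and then $B$ large, noting that $m/G=1/(2B)$. $\square$

**Part (b).** We arrange groups of categories on the leaves of a binary tree, with slightly different sizes. The rows of the listed genes determine one leaf. At a threshold adapted to that leaf, many branches off the path to it contribute small $p$-values at once.

*Construction.* Fix $\rho_0=\min(\varepsilon,1/4)$. Below, $c,C,c_1,c_2$ are positive constants that depend only on $\rho_0$. For a depth $I$ and each $a\in\{0,1\}^I$, put

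$$\tau_a=\log(1/\rho_0)+\sum_{i=1}^Ia_i4^{-i},\qquad\rho_a=e^{-\tau_a}.$$

The list has $n$ genes. Within it, mark disjoint blocks of sizes $d_i=i4^i$, for $i\le I$. Each marked gene $g$ carries an independent fair sign $\sigma_g$.

For each sign vector $z$ on the marked genes, create $Q$ categories. They belong to *group $a$*, where $(-1)^{a_i}$ is the product of the $z_g$ over block $i$. All $2^I$ groups have the same number of categories.

Given the signs $\sigma$, all memberships are independent. A marked gene joins a category with vector $z$ and group $a$ with probability $\rho_a(1+z_g\sigma_g)$. Every other gene joins it with probability $\rho_a$. Each sign affects only one row, so Model R holds. Each category is neutral with rate $\rho_a\le\varepsilon$.

*Reduction.* Let $b_a(x)=P\{\mathrm{Binomial}(n,\rho_a)\ge x\}$. Let $\pi_a(x\mid\sigma)$ be the conditional probability that a uniformly chosen category of group $a$ contains at least $x$ listed genes.

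As $Q\to\infty$, the fraction of group $a$ with at least $x$ listed genes tends to $\pi_a(x\mid\sigma)$. As $G\to\infty$ with everything else fixed, the relative size of each category in the group tends to $\rho_a$, so its Fisher $p$-value at count $x$ tends to $b_a(x)$.

Let $x_a(t)$ be the least $x$ with $b_a(x)<t$. It suffices to find $I$ and $n$ such that, with probability at least $1-\varepsilon/2$ over $\sigma$, some $t$ satisfies

$$M(t):=\frac{1}{t\,2^I}\sum_a\pi_a\{x_a(t)\mid\sigma\}>\frac1\alpha.\tag{6}$$

We can then take $Q$ large, and finally $G$ large.

*A likelihood ratio.* Define $\xi\in\{0,1\}^I$ by letting $(-1)^{\xi_i}$ be the product of the $\sigma_g$ over block $i$. The $\xi_i$ are independent fair bits.

Fix $\sigma$. Let $(A_g)$ be the membership vector, on the list, of a uniformly chosen category in group $a$, and put $e_g=(A_g-\rho_a)/(1-\rho_a)$. Relative to independent Bernoulli$(\rho_a)$ variables, this vector has likelihood ratio

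$$E_z\prod_{g\text{ marked}}(1+z_g\sigma_ge_g)=\prod_{l=1}^I\Big\{1+(-1)^{a_l+\xi_l}\prod_{g\in\text{block }l}e_g\Big\}.$$

The identity holds because the product of the $z_g$ over a nonempty proper subset of a block has mean zero.

Suppose $n\to\infty$ and $x/n\to1-\kappa$, where $0<\kappa<1-\rho_a$. Ratios of successive binomial probabilities decrease in the count, and near $x$ they tend to

$$e^{-\Delta}=\frac{\kappa\rho_a}{(1-\kappa)(1-\rho_a)}<1.$$

It follows that $b_a(x+1)/b_a(x)\to e^{-\Delta}$. It also follows that, conditional on $\sum A_g\ge x$, the overshoot of the Bernoulli sum is bounded in probability. Under this conditioning, the finitely many marked $A_g$ converge in law to independent Bernoulli$(1-\kappa)$ variables. Therefore

$$\frac{\pi_a(x\mid\sigma)}{b_a(x)}\to\prod_{l=1}^I\{1+(-1)^{a_l+\xi_l}r^{d_l}\},\qquad r=1-\frac{\kappa}{1-\rho_a}.\tag{7}$$

By Stirling's formula, $-n^{-1}\log b_a(x)\to\tau_a-h_a(\kappa)$, where

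$$h_a(\kappa)=\kappa\log\frac{1-\rho_a}{\rho_a}+\kappa\log\frac1\kappa+(1-\kappa)\log\frac1{1-\kappa}.$$

The function $h_a$ increases strictly from $0$ to $\tau_a$ on $[0,1-\rho_a]$. It lies between $\kappa\log(e/\kappa)$ and $C\kappa\log(e/\kappa)$.

*One branch.* For each $i$ with $\xi_i=0$, let $\mathcal A_i$ be the set of $a$ that agree with $\xi$ before position $i$ and have $a_i=1$. These sets are disjoint, and $\mathcal A_i$ holds a fraction $2^{-i}$ of the groups. For $a\in\mathcal A_i$,

$$\tfrac23\,4^{-i}\le\tau_a-\tau_\xi\le\tfrac43\,4^{-i}.$$

Let $\kappa_a$ solve $h_a(\kappa_a)=\tau_a-\tau_\xi$. The bounds on $h_a$ give $\kappa_a\le1/3$ and $c/d_i\le\kappa_a\le C/d_i$. The corresponding $r_a$ and $\Delta_a$ satisfy

$$e^{-C/d_i}\le r_a\le e^{-c/d_i},\qquad\log6\le\Delta_a\le Ci.$$

Evaluate the product in (7) at $r_a$. Each factor with $l<i$ equals $1+r_a^{d_l}\ge2r_a^{d_l}$, and $\sum_{l<i}d_l\le d_i$. Each factor with $l\ge i$ is at least $1-\exp(-c4^{l-i})$. The product is therefore at least $c_12^i$.

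*Choice of threshold.* Let $\log t$ range over $[-n\tau_\xi,\,-n\tau_\xi+\sqrt n]$. For $a\in\mathcal A_i$ we have $x_a(t)/n\to1-\kappa_a$ uniformly on this window, so (7) holds uniformly there. In the window, the points $\log b_a(x)$ have spacing $\Delta_a+o(1)$. Hence the average of $b_a\{x_a(t)\}/t$ with respect to $\log t$ tends to

$$\frac{1-e^{-\Delta_a}}{\Delta_a}\ge\frac{c_2}{i}.$$

Summing over branches, the average of $M(t)$ over the window has lower limit at least

$$\sum_{i:\,\xi_i=0}2^{-i}\cdot c_12^i\cdot\frac{c_2}{i}=c_1c_2\sum_{i=1}^I\frac{1-\xi_i}{i}.$$

The last sum has mean $H_I/2$ and bounded variance. For large $I$, the right side thus exceeds $2/\alpha$ with probability at least $1-\varepsilon/2$. There are finitely many $\sigma$, so one large $n$ gives (6) for all the favorable ones. $\square$

**Part (c).** We adapt the idea of Hommel's (1983) extremal example. Take $s_g=2^{-g}$ and $\alpha'<\alpha$. For $r\le K$, gene $r$ joins a uniformly chosen set of $r$ categories with probability $\alpha'/r$, and otherwise joins none. The other genes join each category independently with probability $\alpha'/K$. Every category is neutral with rate $\alpha'/K$, so $P(\max_km_k\le\alpha G/K)\to1$ as $G\to\infty$.

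A set has total at least $2^{-r}$ only if it meets $\{1,\ldots,r\}$. A category containing gene $r$ therefore has $p$-value at most $rm_k/G\le r\alpha/K$. So BH rejects if any of the first $K$ genes joins a category, which has probability $1-\prod_{r\le K}(1-\alpha'/r)$. Let $\alpha'\uparrow\alpha$. $\square$

## APPENDIX B: EXACT CONTROL (THEOREM 2)

The first lemma is a form of the standard PRDS argument [Benjamini and Yekutieli (2001), Blanchard and Roquain (2008)].

LEMMA B.1. *Let $U$ be uniform and independent of a random element $\omega$. Suppose that each $p_k$, $k\ne j$, is a function of $(U,\omega)$ that is nondecreasing in $U$, and that $p_j\ge U$ on an event $\mathcal E$. Then $E\{1_{\mathcal E}1[j\text{ rejected}]/R\}\le\alpha/K$.*

PROOF. Let $R_j\ge1$ be the number of rejections when $p_j$ is replaced by zero. It is nonincreasing in $U$. If $j$ is rejected and $\mathcal E$ occurs, then $R=R_j$ and $U\le\alpha R_j/K$. For fixed $\omega$, this inequality defines an interval of values of $U$, with endpoints $0$ and $u^*$. In its interior $\alpha R_j/K\ge u^*$. The integral of $1/R_j$ over the interval is therefore at most $\alpha/K$. $\square$

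LEMMA B.2. *For fixed $V_{k\ell}$, the quantity (2) is nonincreasing in $x$ and $v$, and nondecreasing in $y$ and $u$.*

PROOF. A binomial variable conditioned on an interval increases stochastically with either endpoint. By the monotone likelihood ratio property, it also increases with the number of trials. Now (2) is the mean of a nondecreasing function of $X$, and that function depends only on $x$ and $V_{k\ell}$. This proves the claims for $y$, $u$ and $v$.

For $x$, use $Y=x+y-X$, which is Binomial$(x+y,1-\theta_\ell)$ conditioned on $y-u\le Y\le y+v$. Then (2) equals $P(Y<y)+V_{k\ell}P(Y=y)$, and increasing $x$ only increases the number of trials. $\square$

Fix a neutral category $j$. Let $x_\ell$ and $y_\ell$ be its counts in stratum $\ell$, and put $r_\ell=x_\ell+y_\ell$. We first find a $\sigma$-field $\mathcal F$ with two properties.

(i) Given $\mathcal F$, the $x_\ell$ are independent, and each has the reference law used for it in (2).

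(ii) Given $\mathcal F$, the other $p$-values can be represented as nonincreasing functions of $(x_1,\ldots,x_L)$, using additional independent randomness.

**Model R.** Let $q$ be the membership probability of $C_j$. Call a gene *frozen* if it is retained and lies outside $C_j$. Let $\mathcal F$ record the frozen genes, their rows, and $r_1,\ldots,r_L$.

Consider a pile of size $n$, and two disjoint subsets of it with sizes $f$ and $i$. The probability that the first is the frozen set and the second is the set of retained members of $C_j$ is

$$P(N=f+i)\binom{n}{f+i}^{-1}(1-q)^fq^i.$$

For fixed $f$, this is proportional to $(\gamma nq)^i(n-f-i)!$. There are $\binom{n-f}{i}$ choices for the second set. Given the frozen set, the count $i$ therefore has mass proportional to $(\gamma nq)^i/i!$ on $0\le i\le n-f$. Given $i$ as well, the retained members form a uniform subset of the unfrozen genes.

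Piles are independent. Let $f_\ell^\pm$ be the numbers of frozen genes in the two piles of stratum $\ell$. After conditioning on $r_\ell$, the count $x_\ell$ is Binomial$(r_\ell,\theta_\ell)$ restricted to

$$r_\ell-(n_\ell^--f_\ell^-)\le x_\ell\le n_\ell^+-f_\ell^+.\tag{8}$$

In terms of the observed counts, these endpoints are $x-v$ and $x+u$. This proves (i).

For (ii), put the unfrozen genes of each pile in random order. Give each an independent row from its own law conditioned on membership in $C_j$. (If $q=0$, then $r_\ell=0$ and these rows are not needed.) Retain the first $x_\ell$ genes of the upper ordering and the first $r_\ell-x_\ell$ of the lower. This reproduces the conditional law of the retained genes and their rows. Discarded rows do not enter (2).

Raising $x_\ell$ by one restores an upper gene and discards a lower gene. For any category $k$, the count $x$ does not fall, $y$ does not rise, $u$ falls and $v$ rises. By Lemma B.2 and the positivity of the weights, $p_k^*$ does not increase.

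**Model P.** Label each row of the fixed table with the pile of the retained gene assigned to it. Leave the row blank if its gene is not retained. A labeling with pile counts $N_h\le n_h$ has probability

$$\frac{(G-\sum_hN_h)!}{G!}\prod_hN_h!\,P(N=N_h)\ \propto\ \Big(G-\sum_hN_h\Big)!\,\prod_h(\gamma n_h)^{N_h}.$$

Let $\mathcal F$ record the labels outside $C_j$. For each row in $C_j$, let it record only whether the row is blank and, if not, its stratum.

Given $\mathcal F$, the total $\sum N_h$ is fixed. The $r_\ell$ rows of $C_j$ in stratum $\ell$ are thus labeled upper independently with probability $\theta_\ell$, subject only to (8). This proves (i). For (ii), order those rows at random and label the first $x_\ell$ as upper. Raising $x_\ell$ changes the four counts of every category in the same directions as before.

**Conclusion for neutral categories.** By (i), the variables $\zeta_\ell=\Phi^{-1}(1-p_{j\ell})$ are independent standard normals given $\mathcal F$, and $x_\ell$ is a nondecreasing function of $\zeta_\ell$. Write

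$$\zeta_\ell=w_\ell Z_j^*+(\zeta_\ell-w_\ell Z_j^*).$$

The variable $Z_j^*$ is standard normal, and is independent of $\mathcal F$ and the residuals jointly. Let $\omega$ consist of $\mathcal F$, the residuals and the randomness in (ii), including the $V_{k\ell}$ for $k\ne j$.

For fixed $\omega$, every $x_\ell$ is nondecreasing in $Z_j^*$. Hence every $p_k^*$ is nondecreasing in the uniform variable $U=p_j^*$. This proves uniformity and PRDS. By Lemma B.1, category $j$ contributes at most $\alpha/K$ to the FDR.

**Other null categories.** These arise only in Model R. The argument above used only that the membership probability is constant within each stratum.

For a null $j$, choose $q_\ell$ such that $q_{gj}\le q_\ell$ on the upper pile of stratum $\ell$ and $q_{gj}\ge q_\ell$ on its lower pile. Using an independent coin for each gene, add upper genes to $C_j$ and delete lower genes from it, to form an auxiliary category $C_0$ with membership probability $q_\ell$ throughout stratum $\ell$. The extended rows are still independent.

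Compute $p_0^*$ with the uniforms $V_{j\ell}$. Lemma B.2 gives $p_0^*\le p_j^*$. The preceding argument represents all $p_k^*$, $k\notin\{0,j\}$, as nondecreasing functions of the uniform variable $U=p_0^*$. Lemma B.1 again gives the bound $\alpha/K$. Summing over the null categories proves the theorem. $\square$

## APPENDIX C: EFFICIENCY (THEOREM 3)

**The design.** We use the fact, familiar from Skorokhod embedding, that a centered distribution is a mixture of centered two-point distributions.

Fix $M\ge2$. Sort the genes by score and cut them into $M$ consecutive groups of nearly equal size. Put

$$\beta_i=M\int_{(i-1)/M}^{i/M}F^{-1}(z)\,dz.$$

Weak convergence and convergence of second moments imply $L^2$ convergence of the quantile functions. Thus $\sum\beta_i=0$. Moreover, replacing each score by the $\beta_i$ of its group has a limiting mean square error that tends to zero as $M\to\infty$.

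Let $\beta>0$ be the sum of the positive $\beta_i$. Form one stratum for each pair with $\beta_i>0>\beta_k$. Its upper pile is a fraction $|\beta_k|/\beta$ of group $i$, and its lower pile is a fraction $\beta_i/\beta$ of group $k$. Up to rounding, these piles exhaust the groups with nonzero $\beta_i$. In this stratum $\theta_\ell\to|\beta_k|/(\beta_i-\beta_k)$. For its genes, define

$$t_g=c\,(\beta_i-\beta_k)\,(1[g\text{ upper}]-\theta_\ell).$$

Put $t_g=0$ outside the strata, and choose the common constant $c$ so that $\sum t_g^2=G$. Then $\sum t_g=0$, and $t_g/c$ tends to $\beta_i$ on the upper pile and to $\beta_k$ on the lower. Consequently

$$\limsup_{G\to\infty}\frac1G\sum_g(t_g-s_g)^2\le\epsilon_M^2,\qquad\text{where }\epsilon_M\to0.\tag{9}$$

Take $w_\ell^2=G^{-1}\sum_{g\in\text{stratum }\ell}t_g^2$. For binary scores, use the single stratum instead, with $t_g=s_g$.

**Expansion for fixed $M$.** Consider any sequence of local categories, with membership indicators $A_g$. For any constants $d_g$ and all large $G$,

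$$E\Big\{\sum_g(A_g-\rho)d_g\Big\}^2\le(2+b^2)\,\rho\sum_gd_g^2.\tag{10}$$

In Model R, the variance is at most $2\rho\sum d_g^2$ and the squared mean is at most $b^2\rho\sum d_g^2$. In Model P, the bound follows from the variance formula for simple random sampling.

Every pile has size $n$ of order $G$, and $n-\gamma n$ is of order $G^{2/3}$. The truncation in Step 1 therefore has a vanishing effect. The variables $(N-\gamma n)/\sqrt n$ are independent and asymptotically standard normal, and $u$ and $v$ are of exact order $G^{2/3}$ in probability. Let $J_g$ indicate that $g$ is retained. Since $t_g$ is constant on piles and $\sum t_g=0$,

$$W=G^{-1/2}\sum_gJ_gt_g$$

converges in law to $N(0,1)$.

Put $n_\ell=n_\ell^++n_\ell^-$. Applying (10) conditionally on the thinning gives

$$x+y=\rho n_\ell\{1+o_P(1)\},\qquad x-\theta_\ell(x+y)=O_P(\sqrt{\rho G}).$$

The interval $[x-v,x+u]$ thus has binomial probability tending to one. The normal approximation to the binomial yields

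$$\Phi^{-1}(1-p_{k\ell})=\frac{(1-\theta_\ell)x-\theta_\ell y}{\sqrt{\rho n_\ell\theta_\ell(1-\theta_\ell)}}+o_P(1).$$

Multiplying by $w_\ell$ and summing gives $Z^*=(\rho G)^{-1/2}\sum_gA_gJ_gt_g+o_P(1)$. Because $\sum s_g=0$, this can be written as

$$Z^*=\frac{\sum_gA_gs_g}{\sqrt{\rho G}}+\sqrt\rho\,W+\frac{\sum_g(A_g-\rho)(J_gt_g-s_g)}{\sqrt{\rho G}}+o_P(1).$$

By (10), the first term is bounded in probability and $m/(\rho G)\to1$ in probability. The first term is therefore $\sqrt{1-\rho}\,Z+o_P(1)$. The $t_g$ are bounded and only $o_P(G)$ genes are discarded. So (9) and (10) bound the conditional second moment of the third term by $(2+b^2)\epsilon_M^2+o_P(1)$.

Let $\mathcal R$ denote the left side of (4). The sequence of categories was arbitrary, so

$$\limsup_{G\to\infty}\ \sup E\min(1,|\mathcal R|)\le\sqrt{2+b^2}\;\epsilon_M,$$

where the supremum is over local categories. Letting $M$ increase slowly enough with $G$ gives (4) and preserves the normal limit of $W$. For binary scores the error in (9) is zero, and this last step is unnecessary. $\square$

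## APPENDIX D: FIXED CATEGORIES (THEOREM 4)

We use two classical facts about a sum $T$ of $m$ independent Bernoulli variables with $ET=m\theta$.

- For integers $x\ge m\theta+1$, $P(T\ge x)\le P\{\mathrm{Binomial}(m,\theta)\ge x\}$ [Hoeffding (1956)].
- The conditional law of the vector of summands given $T=x$ increases stochastically in $x$ [Efron (1965)].

The count $S$ is a sum of independent Bernoulli variables with mean $\nu=\eta G\bar\mu$. Chernoff's bound gives $P(S<\nu-\sqrt{2\nu\lambda})\le\delta$. Solving for $\nu$ shows that the event $\mathcal E=\{\hat\theta\ge(1-\eta)\bar\mu\}$ has probability at least $1-\delta$.

Fix a null $j$, and let $\bar F_j(x)=P(T_j\ge x)$. Since $ET_j\le m_j(1-\eta)\bar\mu$, the first fact gives $p_j^\circ\ge\bar F_j(T_j)$ on $\mathcal E$. Represent $T_j$ as a nonincreasing function of a uniform variable $U$ with $U\le\bar F_j(T_j)$.

By the second fact and Strassen's coupling theorem, the sets of remaining selected genes in $C_j$, one for each possible value of $T_j$, can be realized as a nested sequence independent of $U$. Given that set, each other gene of $C_j$ contributes to $S$ independently, with probability $\eta\mu_g/\{1-(1-\eta)\mu_g\}$. Use the same coins for these decisions at every value of $T_j$. Genes outside $C_j$ are independent of all this.

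In this representation, increasing $T_j$ decreases no $T_k$ and does not increase $S$. Every $p_k^\circ$ is nonincreasing in $T_k$ and nondecreasing in $S$, so it is nondecreasing in $U$. By Lemma B.1, category $j$ contributes at most $\alpha/K$ to the FDR on $\mathcal E$. Sum over the null categories and add $P(\mathcal E^c)\le\delta$. $\square$

## REFERENCES

BATES, S., CANDÈS, E., LEI, L., ROMANO, Y. and SESIA, M. (2023). Testing for outliers with conformal p-values. *Ann. Statist.* **51** 149–178.

BELL, C. B. and DOKSUM, K. A. (1965). Some new distribution-free statistics. *Ann. Math. Statist.* **36** 203–214.

BENJAMINI, Y. and HOCHBERG, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. *J. Roy. Statist. Soc. Ser. B* **57** 289–300.

BENJAMINI, Y. and YEKUTIELI, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* **29** 1165–1188.

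BERGER, R. L. and BOOS, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* **89** 1012–1016.

BLANCHARD, G. and ROQUAIN, E. (2008). Two simple sufficient conditions for FDR control. *Electron. J. Stat.* **2** 963–992.

DOBRIBAN, E. (2026). The Benjamini–Hochberg procedure can fail to control the FDR for correlated two-sided Gaussian tests. arXiv:2607.12208.

EFRON, B. (1965). Increasing properties of Pólya frequency functions. *Ann. Math. Statist.* **36** 272–279.

FITHIAN, W. and LEI, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* **50** 3091–3118.

GOEMAN, J. J. and BÜHLMANN, P. (2007). Analyzing gene expression data in terms of gene sets: Methodological issues. *Bioinformatics* **23** 980–987.

HOEFFDING, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* **27** 713–721.

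HOMMEL, G. (1983). Tests of the overall hypothesis for arbitrary dependence structures. *Biometrical J.* **25** 423–430.

KAC, M. (1949). On deviations between theoretical and empirical distributions. *Proc. Natl. Acad. Sci. USA* **35** 252–257.

LEI, L. (2026). How much can Gaussian dependence inflate the Benjamini–Hochberg procedure's FDR? arXiv:2607.14812.

NEWTON, M. A., QUINTANA, F. A., DEN BOON, J. A., SENGUPTA, S. and AHLQUIST, P. (2007). Random-set methods identify distinct aspects of the enrichment signal in gene-set analysis. *Ann. Appl. Statist.* **1** 85–106.

PRZYBOROWSKI, J. and WILENSKI, H. (1940). Homogeneity of results in testing samples from Poisson series. *Biometrika* **31** 313–323.

REN, Z. and BARBER, R. F. (2024). Derandomised knockoffs: Leveraging e-values for false discovery rate control. *J. Roy. Statist. Soc. Ser. B* **86** 122–154.

WANG, R. and RAMDAS, A. (2022). False discovery rate control with e-values. *J. Roy. Statist. Soc. Ser. B* **84** 822–852.

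WEI, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.
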